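# DYKSTRA'S ALGORITHM WITH BREGMAN PROJECTIONS AND A SLACK VARIABLE IN REFLEXIVE BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pinto and Pischke gave a rate of metastability for Dykstra's algorithm with Bregman projections when the underlying co-finite Legendre function $f$ is strongly convex and has a Lipschitz gradient on bounded sets. These assumptions force the space to be isomorphic to a Hilbert space. We show that uniform convexity of $f$ on one bounded Bregman level set suffices for strong convergence, once the constraints are written with a slack variable whose cost is matched to the modulus of convexity. This covers all smooth uniformly convex Banach spaces. The proof bounds the number of $\varepsilon$-fluctuations, with the optimal order in $\ell^r$ for $r\ge2$. For the original method under the original assumptions, it replaces a tower of exponentials by $O(\varepsilon^{-2})$ iterations of the counterfunction, and it gives polynomial rates of convergence for Hölder regular sets. Finally, with an adaptive weight on the slack, strong convergence holds in every reflexive space, provided that $f$ and $f^*$ are Fréchet differentiable and some feasible point is interior to the domain of $f$.

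**Keywords:** Best Approximation; Dykstra's Algorithm; Bregman Projections; Uniform Convexity; Metastability; Fluctuations

**MSC2020 Classification:** 41A65; 90C25; 46B20; 65J05; 03F10

## 1. Introduction

Let $X$ be a real reflexive Banach space, and consider $m\ge 2$ closed convex sets $C_1,\dots,C_m\subseteq X$ with nonempty intersection $C$. Throughout, $f:X\to(-\infty,+\infty]$ is proper, lower semicontinuous, convex, Legendre in the sense of [4], and co-finite, meaning that its conjugate $f^*$ is finite everywhere. Write $U:=\operatorname{int}\operatorname{dom}f$ and
$$D_f(x,y):=f(x)-f(y)-\langle x-y,\nabla f(y)\rangle\qquad(x\in X,\ y\in U).$$
Given $x_0\in U$, we want to minimize $D_f(\cdot,x_0)$ over $C$ while handling only one set at a time. If $C$ meets $U$, the solution is the Bregman projection $P_C^fx_0$.

Extend the list of sets periodically by $C_{n+m}=C_n$ and put $q_n:=0$ for $n\le0$. Dykstra's algorithm with Bregman projections is
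$$x_n:=P^f_{C_n}\nabla f^*\big(\nabla f(x_{n-1})+q_{n-m}\big),\qquad q_n:=\nabla f(x_{n-1})+q_{n-m}-\nabla f(x_n).\tag{DB}$$
For $f=\|\cdot\|^2/2$ on a Hilbert space it goes back to Dykstra [12] and to Boyle and Dykstra [8]. The Bregman version is due to Censor and Reich [10], and it is a form of dual block coordinate ascent [9, 13, 25]. Bauschke and Lewis [6] proved its convergence in $\mathbb R^d$ when $C\cap U\neq\emptyset$ and $f$ has a continuous positive definite Hessian on $U$.

Building on [20], Pinto and Pischke [21] treated infinite dimensional spaces. They assume that for every $\varrho>0$ there are $\theta_\varrho,\Theta_\varrho>0$ such that all $x,y\in U$ of norm at most $\varrho$ satisfy

- (C1) $D_f(x,y)\ge\theta_\varrho\|x-y\|^2$,
- (C2) $\|\nabla f(x)-\nabla f(y)\|\le\Theta_\varrho\|x-y\|$,

and that a point $p$, a positive integer $b$ and a function $o$ are given with

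- (C3) $p\in C\cap U$ and $D_f(p,x_0)\le b$,
- (C4) $\|y\|\le o(\alpha)$ whenever $y\in U$ and $D_f(p,y)\le\alpha$.

Below, $[i;j]$ denotes an interval of integers.

**Theorem 1.1** ([21, Theorems 3.9 and 3.10])**.** *Let $f$ be Fréchet differentiable on $U$ and assume (C1)–(C4). Then (DB) has an explicit rate of metastability $\Omega$, depending only on $m$, $b$ and the moduli above:*
$$\forall\varepsilon>0\ \forall g:\mathbb N\to\mathbb N\ \exists n\le\Omega(\varepsilon,g)\ \forall i,j\in[n;n+g(n)]\ \big(\|x_i-x_j\|\le\varepsilon\big).$$
*If $D_f(x,\cdot)$ has bounded sublevel sets for all $x\in U$, then $x_n\to P_C^fx_0$ in norm.*

The rate $\Omega$ iterates a function of at least exponential growth about $\varepsilon^{-4}$ times, so it is a tower of exponentials even for constant $g$. Pinto and Pischke also ask whether their assumptions can hold outside Hilbert spaces. Up to isomorphism they cannot (Proposition 2.2). In particular, Theorem 1.1 does not apply to $L^r[0,1]$ for any $r\ne2$.

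To reach such spaces, we write the constraint $x\in C_i$ as the pair of constraints $x-u\in C_i$ and $u=0$. We give the slack $u$ a cost $\tau\Psi(\|u\|)$, where $\Psi$ is a Young function. Applying (DB) to this equivalent problem in $X\times X$ produces the following iteration with $\tau_n=\tau$ (Proposition 3.2):
$$\begin{cases}(x_n,y_n)\in\operatorname*{argmin}\limits_{x\in X,\ y\in C_n}\ \big\{D_f(x,x_{n-1})+\tau_n\Psi(\|x-y\|)-\langle y,q_{n-m}\rangle\big\},\\[2mm] q_n:=\nabla f(x_{n-1})+q_{n-m}-\nabla f(x_n).\end{cases}\tag{DS}$$
We allow weights $\tau_n\in(0,\infty]$, with $\infty\cdot0:=0$. The choice $\tau_n=\infty$ forces $x_n=y_n$ and gives back (DB). Our results are as follows.

1. For any constant finite weight, however large, (C2) and (C4) can be dropped. Condition (C1) can be weakened to $D_f(x,y)\ge\theta\Psi(\|x-y\|)$ on one level set, and $C$ need only meet $\operatorname{dom}f$. We obtain strong convergence, a bound on fluctuations and a rate of metastability (Theorem 3.6).
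2. The same theorem covers infinite weight under (C1)–(C4). Thus Theorem 1.1 holds with a rate that only iterates $n\mapsto n+g(n)$, and does so $O(\varepsilon^{-2})$ times (Corollary 3.7).
3. In both cases, if $C$ meets $U$, a modulus of regularity gives a rate of convergence. It is polynomial when the modulus and $\Psi$ are powers (Theorem 3.9). The corresponding rate in [21] is exponential.
4. With an adaptive weight, none of (C1), (C2) and (C4) is needed. It suffices that $f$ and $f^*$ are Fréchet differentiable and $C$ meets $U$ (Theorem 3.10). Every reflexive space carries such an $f$.

Other strongly convergent methods for this problem in Banach spaces use outer approximations of Haugazeau type [5] or a vanishing anchor term of Halpern type [22]. Iterated Bregman projections onto subspaces are studied under a regularity assumption in [3]. For Dykstra's method with metric projections, rates under further geometric assumptions appear in [19, 26]. The closest results we know outside Hilbert spaces concern Landweber and Landweber–Kaczmarz iterations [16, 24], which treat operator equations rather than general convex constraints.

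Several ingredients are borrowed. The identities of Section 3.1 adapt those of [6, 8, 21]. In dual terms, the slack is a proximal regularization of block ascent, as in [1] and in the method of multipliers [23]. Proposition 3.5 is a form of the summation argument of [8], and a similar form is used for greedy algorithms in [14]. Comparing two iterates through an index of least residual is a device of Hanke, Neubauer and Scherzer [15]. The passage from variation bounds to metastability follows Avigad and Rute [2]. What lets these tools work without (C2) is Lemma 3.4: the slack controls the increments of the corrections $q_n$, whatever the smoothness of $f$.

## 2. Assumptions and preliminary lemmas

We use the following standard facts.

**Proposition 2.1** (see [4, Sections 5 and 7] and [21, Proposition 2.7])**.**

1. *The subdifferential $\partial f$ has domain $U$ and consists there of the Gâteaux gradient. The map $\nabla f:U\to X^*$ is a bijection with inverse $\nabla f^*$. If $z_n\in U$ tends to a boundary point of $U$, then $\|\nabla f(z_n)\|\to\infty$.*
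2. *For $y\in U$, the function $D_f(\cdot,y)$ is nonnegative, convex and lower semicontinuous, and its sublevel sets are bounded.*
3. *If $y\in U$ and a closed convex set $S$ meets $U$, then $D_f(\cdot,y)$ has a unique minimizer $P^f_Sy$ over $S$. It lies in $U$ and satisfies $\langle z-P_S^fy,\nabla f(y)-\nabla f(P^f_Sy)\rangle\le0$ for all $z\in S$.*

We first determine the reach of (C1) and (C2). The averaging argument is standard in Banach space theory.

**Proposition 2.2.** *If (C1) and (C2) hold, then $U=X$ and $X$ is isomorphic to a Hilbert space.*

*Proof.* By (C2), $\nabla f$ is bounded on bounded subsets of $U$. So $U$ has no boundary point by Proposition 2.1(1), and $U=X$. Since $D_f(x,y)\le\langle x-y,\nabla f(x)-\nabla f(y)\rangle$, on the unit ball we have
$$\theta_1\|x-y\|^2\le D_f(x,y)\le\Theta_1\|x-y\|^2.$$
Take $z_1,\dots,z_k$ with $\sum\|z_i\|\le1$ and independent uniform signs $\epsilon_i$. Put $M_j:=\sum_{i\le j}\epsilon_iz_i$. The linear terms have mean zero, so
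$$\mathbb E\,D_f(M_k,0)=\mathbb E f(M_k)-f(0)=\sum_{j=1}^k\mathbb E\,D_f(M_j,M_{j-1}).$$
Consequently
$$\frac{\theta_1}{\Theta_1}\sum_i\|z_i\|^2\le\mathbb E\Big\|\sum_i\epsilon_iz_i\Big\|^2\le\frac{\Theta_1}{\theta_1}\sum_i\|z_i\|^2.$$
By homogeneity this holds for all finite families. Kwapień's theorem [18] states that a Banach space with this property is isomorphic to a Hilbert space. $\square$

The conclusion $U=X$ shows that (C2), as stated, also excludes the Boltzmann–Shannon entropy. We therefore impose our conditions only on a level set which will contain the iterates. From now on, fix
$$p\in C\cap\operatorname{dom}f,\qquad b>0\text{ with }D_f(p,x_0)\le b,\qquad L:=\{y\in U\mid D_f(p,y)\le b\}.$$
Whenever an infinite weight is used, we also assume $C\cap U\ne\emptyset$.

By a *Young function* we mean $\Psi(t)=\int_0^t\psi$, where $\psi$ is an increasing homeomorphism of $[0,\infty)$. Convexity gives
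$$\Psi(t)\le t\psi(t),\qquad s\psi(t)\le\Psi(s)+t\psi(t)\qquad(s,t\ge0).\tag{1}$$
Our substitute for (C1) is that, for some $\theta>0$,
$$D_f(x,y)\ge\theta\,\Psi(\|x-y\|)\qquad\text{for all }x,y\in L.\tag{U}$$
When $L$ is bounded, any modulus of uniform convexity supplies such a $\Psi$.

**Lemma 2.3.** *Let $L$ have diameter at most $d\in(0,\infty)$. Suppose that $D_f(x,y)\ge\omega(\|x-y\|)$ for distinct $x,y\in L$, where $\omega:(0,\infty)\to(0,\infty)$ is nondecreasing. Then (U) holds with $\theta=1$ and $\psi(t):=d^{-2}\int_0^t\omega$.*

*Proof.* This $\psi$ is continuous, strictly increasing and unbounded. For $0<t\le d$ we have $\Psi(t)\le t\psi(t)\le t^2\omega(t)/d^2\le\omega(t)$. $\square$

**Example 2.4.** Let $X$ be smooth and uniformly convex, let $1<r<\infty$, and take $f=\|\cdot\|^r/r$. This function is co-finite and Legendre [4]. The set $L$ is bounded because
$$D_f(p,y)\ge(1-1/r)\|y\|^r-\|p\|\|y\|^{r-1}.$$
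A modulus $\omega$ exists on every bounded set [27], so Lemma 2.3 applies. The same holds for $f=\|\cdot-x_0\|^r/r$, and then $P^f_Cx_0$ is the metric projection of $x_0$ onto $C$.

In $L^r$ and $\ell^r$, the inequality in (U) holds on the whole space with explicit data. For $1<r\le2$, take $f=\|\cdot\|^2/2$, $\Psi(t)=t^2$ and $\theta=(r-1)/2$; see [27]. For $r\ge2$, take $f=\|\cdot\|^r/r$, $\Psi(t)=t^r$ and $\theta=2^{2-r}/r$. This follows by integrating the scalar inequality $(|s|^{r-2}s-|t|^{r-2}t)(s-t)\ge2^{2-r}|s-t|^r$.

**Example 2.5.** Let $f(x)=\sum_i(x_i\log x_i-x_i)$ on the nonnegative orthant of $\mathbb R^d$. Then $L\subseteq(0,M]^d$ for some $M$, even if $p$ lies on the boundary of the orthant. On this box $\nabla^2f\ge M^{-1}I$, so (U) holds with $\Psi(t)=t^2$ and $\theta=1/(2M)$.

Our quantitative results cover two settings, each with its own constant $\Lambda\ge m$.

- **(S)** Condition (U) holds and $\tau_n=\tau\in[\theta,\infty)$ for all $n$. Put $\Lambda:=m(2+\tau/\theta)$.
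- **(E)** Condition (U) holds with $\Psi(t)=t^2$, the gradient $\nabla f$ is $\Theta$-Lipschitz on $L$ with $\Theta\ge\theta$, and $\tau_n=\infty$ for all $n$. Put $\Lambda:=m\Theta/\theta$.

The requirements $\tau\ge\theta$ and $\Theta\ge\theta$ can always be met by lowering $\theta$.

**Remark 2.6.** Under (C1)–(C4), the iteration (DB) falls under (E) with $\theta=\theta_{o(b)}$ and $\Theta=\Theta_{o(b)}$. Setting (E) also contains that of Bauschke and Lewis. There, for $p\in C\cap U$, the set
$$\nabla f(L)=\{v\mid f^*(v)-\langle p,v\rangle\le b-f(p)\}$$
is compact. Hence $L$ and its convex hull are compact subsets of $U$. On that hull the Hessian lies between two positive multiples of the identity.

## 3. Main results

We begin by checking that (DS) is well defined. For $n\ge 1$ put
$$u_n:=x_n-y_n,\qquad v_n:=q_n-q_{n-m}=\nabla f(x_{n-1})-\nabla f(x_n),\qquad c_n:=\|v_n\|.$$

**Lemma 3.1.** *For arbitrary weights, each step of (DS) has a solution. Every solution satisfies $x_n\in U$ and*
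$$\langle y_n-z,q_n\rangle\ge0\qquad\text{for all }z\in C_n.\tag{2}$$
*Moreover, $\langle u_n,v_n\rangle=\|u_n\|c_n$. If $\tau_n<\infty$, then $v_n$ is a subgradient of $\tau_n\Psi(\|\cdot\|)$ at $u_n$, and $c_n=\tau_n\psi(\|u_n\|)$.*

*Proof.* We use induction on $n$. If $\tau_n=\infty$, then $u_n=0$, and the function minimized over $C_n$ differs by a constant from $D_f(\cdot,\nabla f^*(\nabla f(x_{n-1})+q_{n-m}))$. The claims follow from Proposition 2.1(3).

Let $\tau_n<\infty$. The functional $q_{n-m}$ is bounded above on $C_n$, by (2) or because it is zero. By Proposition 2.1(2), the objective therefore has bounded sublevel sets in $X\times C_n$. It is proper, convex and lower semicontinuous, so it attains its minimum by reflexivity.

The term $\tau_n\Psi(\|x-y\|)$ is finite and continuous, so the subdifferential sum and chain rules apply. They give a subgradient $v$ of $\tau_n\Psi(\|\cdot\|)$ at $u_n$ such that $\nabla f(x_{n-1})-v\in\partial f(x_n)$ and $q_{n-m}+v$ is normal to $C_n$ at $y_n$. Thus $x_n\in U$ and $v=v_n$, and (2) holds. Finally, the subgradients $w$ of $\Psi(\|\cdot\|)$ at $u$ are characterized by $\|w\|=\psi(\|u\|)$ and $\langle u,w\rangle=\|u\|\|w\|$; see [28, Section 3.7]. $\square$

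If a step has several solutions, any one may be chosen. The next statement is not needed for convergence. It shows that (DS) with a constant weight is itself an instance of (DB).

**Proposition 3.2.** *Let the norm of $X$ be smooth and strictly convex, and let $\tau_n=\tau<\infty$. On $X\times X$ put $\mathbf f(x,u):=f(x)+\tau\Psi(\|u\|)$ and*
$$\mathbf C_{2i-1}:=\{(x,u)\mid x-u\in C_i\},\qquad\mathbf C_{2i}:=X\times\{0\}\qquad(i\in[1;m]).$$
*These sets intersect in $C\times\{0\}$. Applied to them from $(x_0,0)$, the method (DB) for $\mathbf f$ produces*
$$\mathbf x_{2n-1}=(x_n,u_n),\qquad\mathbf q_{2n-1}=(q_n,-q_n),\qquad\mathbf x_{2n}=(x_n,0),\qquad\mathbf q_{2n}=(0,q_n).$$

*Proof.* The function $\tau\Psi(\|\cdot\|)$ and its conjugate are finite and Gâteaux differentiable. So $\mathbf f$ is co-finite and Legendre, and each of the $2m$ sets meets $\operatorname{int}\operatorname{dom}\mathbf f=U\times X$.

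By induction, step $2n-1$ minimizes
$$D_f(x,x_{n-1})+\tau\Psi(\|u\|)-\langle x-u,q_{n-m}\rangle$$
subject to $x-u\in C_n$. This is the step of (DS). Since $\nabla\mathbf f(x_n,u_n)=(\nabla f(x_n),v_n)$, the new correction is $(q_n,-q_{n-m}-v_n)=(q_n,-q_n)$.

Step $2n$ minimizes $D_f(x,x_n)$ plus a constant over $X\times\{0\}$. It returns $(x_n,0)$, with correction $(0,v_n+q_{n-m})=(0,q_n)$. $\square$

A step of (DS) involves only the set $C_n$, although it need not be expressible through $P^f_{C_n}$. For a halfspace, (2) confines $q_n$ to a ray, so there is a single scalar unknown, as in (DB).

### 3.1. Basic identities and estimates

In this subsection the weights are arbitrary. Put $I_n:=[n-m+1;n]$, and $y_k:=x_0$ for $k\le0$, so that (2) holds for all integers. Define
$$F:=D_f(\cdot,x_0),\qquad h^*:=\inf_CF\le b,\qquad h_n:=F(x_n)-\sum_{k\in I_n}\langle y_k-x_n,q_k\rangle.$$
The number $h_n$ is the value of the dual problem at the current corrections. For $n\ge1$ and $l\ge m$, we also use
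$$a_n:=\|x_n-x_{n-1}\|+\|u_n\|,\qquad e_n:=D_f(x_n,x_{n-1})+\|u_n\|c_n,$$
$$A_l:=\sum_{k\in I_l}a_k,\qquad S_n:=\sum_{k=1}^nc_k,\qquad S_0:=0.$$

**Lemma 3.3.** *Let $n\ge0$ and $l\ge m$.*

1. *For all $z\in\operatorname{dom}f$,*
$$F(z)-h_n=D_f(z,x_n)+\sum_{k\in I_n}\langle y_k-z,q_k\rangle.$$
2. *We have $h_0=0$ and $h_{n+1}-h_n\ge e_{n+1}\ge0$.*
3. *For all $z\in C\cap\operatorname{dom}f$ we have $D_f(z,x_n)\le F(z)-h_n$. In particular, $h_n\le h^*$, $x_n\in L$ and $\sum_ke_k\le b$.*
4. *We have $\max_i\operatorname{dist}(x_l,C_i)\le A_l$ and*
$$D_f(x_l,x_n)\le h_l-h_n+A_l|S_l-S_n|.$$
*In particular, $F(x_l)\le h_l+A_lS_l$.*

*Proof.* (1) Summing the $v_k$ gives $\nabla f(x_0)-\nabla f(x_n)=\sum_{k\in I_n}q_k$. Insert this into the three-point identity
$$F(z)=D_f(z,x_n)+F(x_n)+\langle x_n-z,\nabla f(x_0)-\nabla f(x_n)\rangle$$
and subtract $h_n$.

(2) Clearly $h_0=0$. For $n\ge1$, apply part (1) with $z=x_n$ at the times $n-1$ and $n$. Subtracting gives
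$$\begin{aligned}h_n-h_{n-1}&=D_f(x_n,x_{n-1})+\langle y_{n-m}-x_n,q_{n-m}\rangle+\langle u_n,q_n\rangle\\&=D_f(x_n,x_{n-1})+\langle y_{n-m}-y_n,q_{n-m}\rangle+\langle u_n,v_n\rangle.\end{aligned}$$
By Lemma 3.1, the middle term is nonnegative and the last equals $\|u_n\|c_n$.

(3) For $z\in C$, the sum in part (1) is nonnegative by Lemma 3.1. The remaining claims follow from this and part (2), taking $z=p$ to get $x_n\in L$.

(4) For $j\in I_l$ we have $y_j\in C_j$ and
$$\|y_j-x_l\|\le\|u_j\|+\sum_{i=j+1}^l\|x_i-x_{i-1}\|\le A_l.$$
This gives the first claim. For $k\in I_n$, let $k'\in I_l$ be congruent to $k$ modulo $m$. Then $\langle y_k-y_{k'},q_k\rangle\ge0$ by Lemma 3.1. Applying part (1) with $z=x_l$ at the times $n$ and $l$, we obtain
$$\begin{aligned}h_l-h_n&=D_f(x_l,x_n)+\sum_{k\in I_n}\big(\langle y_k-x_l,q_k\rangle-\langle y_{k'}-x_l,q_{k'}\rangle\big)\\&\ge D_f(x_l,x_n)+\sum_{k\in I_n}\langle y_{k'}-x_l,q_k-q_{k'}\rangle.\end{aligned}$$
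Telescoping in each residue class gives $\sum_{k\in I_n}\|q_k-q_{k'}\|\le|S_l-S_n|$. This proves the inequality, and the last claim is its case $n=0$. $\square$

### 3.2. A product inequality and asymptotic regularity

Lemma 3.3(4) calls for a bound on products of primal and dual increments. The inequality we need, for a finite set $J$ of positive integers, is
$$\Big(\sum_{k\in J}a_k\Big)\Big(\sum_{k\in J}c_k\Big)\le\Lambda\sum_{k\in J}e_k.\tag{W}$$

**Lemma 3.4.** *Assume (S) or (E). Then (W) holds whenever $|J|\le m$. Moreover, for $l\ge m$,*
$$2m\theta\,\Psi\Big(\frac{A_l}{2m}\Big)\le h_l-h_{l-m},\qquad S_l-S_{l-m}\le B:=\Lambda\max\{b,\theta\psi(1)\}.\tag{3}$$
*In particular, $A_l\to0$.*

*Proof.* In setting (E) we have $u_k=0$, $c_k\le\Theta a_k$ and $e_k\ge\theta a_k^2$. So (W) follows from the Cauchy–Schwarz inequality.

In setting (S) we have $c_j=\tau\psi(\|u_j\|)$. Hence (1) gives
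$$s\,c_j\le\tau\Psi(s)+\|u_j\|c_j\le\tau\Psi(s)+e_j\qquad(s\ge0).$$
Use this with $s=\|x_k-x_{k-1}\|$ and with $s=\|u_k\|$. By (U) and (1),
$$\tau\Psi(\|x_k-x_{k-1}\|)\le\frac\tau\theta D_f(x_k,x_{k-1}),\qquad\tau\Psi(\|u_k\|)\le\|u_k\|c_k.$$
Since $\tau\ge\theta$, we get $a_kc_j\le(\tau/\theta)e_k+2e_j$. Summing over $j,k\in J$ proves (W).

In both settings, $e_k\ge\theta\Psi(\|x_k-x_{k-1}\|)+\theta\Psi(\|u_k\|)$. Summing over $k\in I_l$ and applying Jensen's inequality gives the first part of (3). Since $(h_n)$ converges, $A_l\to0$.

If $A_l\ge1$, then (W) gives $S_l-S_{l-m}\le\Lambda b$. If $A_l<1$, then $S_l-S_{l-m}$ is at most $m\tau\psi(1)$ in (S) and at most $\Theta$ in (E). Each of these is at most $\Lambda\theta\psi(1)$. $\square$

The steps in $I_{sm}$ form the $s$-th *sweep*, and we put $\sigma_s:=S_{sm}-S_{(s-1)m}$. Given a constant $\Lambda$, call the sweep *good* if (W) holds for $J=I_{sm}$, and *bad* otherwise. In (S) and (E) all sweeps are good. Bad sweeps will occur only in Section 3.5.

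**Proposition 3.5.** *Let the weights and $\Lambda>0$ be arbitrary, and suppose that the sum of $\sigma_s$ over the bad sweeps is finite. Suppose also that $S_n\to\infty$ or $\liminf_sA_{sm}=0$. Then there are indices $l_j\to\infty$ with*
$$A_{l_j}(1+S_{l_j})\to0.$$
*Furthermore, $h_n\to h^*$, and every weak cluster point of $(x_{l_j})$ minimizes $F$ over $C$.*

*Proof.* If $(S_n)$ is bounded, the indices exist by assumption. Otherwise the Abel–Dini theorem gives $\sum_s\sigma_s/(1+S_{sm})=\infty$, and this series still diverges when restricted to good sweeps. Over those sweeps, $\sum_sA_{sm}\sigma_s\le\Lambda b$. Hence $\liminf_sA_{sm}(1+S_{sm})=0$.

By Lemma 3.3,
$$\limsup_jF(x_{l_j})\le\lim_nh_n\le h^*,\qquad\max_i\operatorname{dist}(x_{l_j},C_i)\to0.$$
So $(x_{l_j})$ is bounded and has a weak cluster point. Let $z$ be any such point. Both $F$ and the distance functions are weakly lower semicontinuous. Therefore $z\in C$ and $h^*\le F(z)\le\lim_nh_n\le h^*$. $\square$

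### 3.3. Fluctuations, metastability and strong convergence

We say that $(x_n)$ has $k$ *$\varepsilon$-fluctuations* if there are indices $i_1<j_1\le i_2<j_2\le\dots\le i_k<j_k$ with $\|x_{i_t}-x_{j_t}\|>\varepsilon$ for all $t$. For $g:\mathbb N\to\mathbb N$, put $\tilde g(n):=n+g(n)$ and let $\tilde g^{(k)}$ be its $k$-th iterate.

**Theorem 3.6.** *Assume (S) or (E), and let $(x_n)$ be generated by (DS).*

1. *For all $n_0\le n_1\le n_2\le\cdots$,*
$$\sum_t\Psi\Big(\frac{\|x_{n_{t+1}}-x_{n_t}\|}2\Big)\le\frac{(\Lambda+1)b}{\theta}.$$
2. *For every $\varepsilon>0$, the number of $\varepsilon$-fluctuations is at most*
$$K(\varepsilon):=\Big\lfloor\frac{(\Lambda+1)b}{\theta\,\Psi(\varepsilon/2)}\Big\rfloor,$$
*and for every $g:\mathbb N\to\mathbb N$,*
$$\exists n\le\tilde g^{(K(\varepsilon))}(0)\ \forall i,j\in[n;n+g(n)]\ \big(\|x_i-x_j\|\le\varepsilon\big).$$
3. *The sequences $(x_n)$ and $(y_n)$ converge in norm to a minimizer $\bar x$ of $D_f(\cdot,x_0)$ over $C$, and*
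$$\theta\,\Psi(\|x_n-\bar x\|)\le h^*-h_n.$$
*If $C\cap U\neq\emptyset$, then $\bar x=P_C^fx_0$.*

*Proof.* We first show that, for $0\le n<N$,
$$\theta\,\Psi\big(\|x_N-x_n\|/2\big)\le(\Lambda+1)(h_N-h_n).\tag{4}$$

If $N-n\le m$, then (U) and (W), with $J=[n+1;N]$, give
$$2\theta\Psi(\|x_N-x_n\|)\le\langle x_N-x_n,\nabla f(x_N)-\nabla f(x_n)\rangle\le\Big(\sum_{k\in J}a_k\Big)\Big(\sum_{k\in J}c_k\Big)\le\Lambda(h_N-h_n).$$
This implies (4).

If $N-n>m$, choose $l\in[n+m;N]$ with $A_l$ minimal. Let $\mathcal J$ consist of $N$ and of those numbers $n+m,n+2m,\dots$ that do not exceed $N$. The intervals $I_j$, $j\in\mathcal J$, lie in $[n+1;N]$ and cover each of its points once or twice. By the minimality of $A_l$ and (W),
$$A_l(S_N-S_n)\le\sum_{j\in\mathcal J}A_j\sum_{k\in I_j}c_k\le\Lambda\sum_{j\in\mathcal J}\sum_{k\in I_j}e_k\le2\Lambda(h_N-h_n).$$
Apply Lemma 3.3(4) to the pairs $(l,n)$ and $(l,N)$. Since $h_l\le h_N$,
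$$\begin{aligned}D_f(x_l,x_n)+D_f(x_l,x_N)&\le(h_l-h_n)+(h_l-h_N)+A_l(S_N-S_n)\\&\le(2\Lambda+1)(h_N-h_n).\end{aligned}$$
By (U), the triangle inequality and the convexity of $\Psi$, the left side is at least $2\theta\Psi(\|x_N-x_n\|/2)$. This proves (4).

Part (1) follows by telescoping, because $0\le h_n\le b$. It gives the bound on fluctuations at once. Put $n_t:=\tilde g^{(t)}(0)$. The $K(\varepsilon)+1$ intervals $[n_t;n_{t+1}]$ with $t\le K(\varepsilon)$ cannot all contain two iterates at distance greater than $\varepsilon$. This proves part (2).

By part (2), $(x_n)$ is a Cauchy sequence. Call its limit $\bar x$. Lemma 3.4 gives $A_l\to0$, so $y_n\to\bar x$ as well. Proposition 3.5 applies and shows that $\bar x$ minimizes $F$ over $C$. For the indices $l_j\ge n$ of that proposition,
$$\theta\Psi(\|x_{l_j}-x_n\|)\le D_f(x_{l_j},x_n)\le h^*-h_n+A_{l_j}S_{l_j}.$$
Letting $j\to\infty$ proves the estimate in part (3). The last claim follows from Proposition 2.1(3). $\square$

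By Example 2.4, the theorem gives a Dykstra method for Bregman projections and for metric projections in every smooth uniformly convex space. By Example 2.5, it also covers entropy projections when all feasible points of the orthant have a zero coordinate. By Remark 2.6, it yields the following improvement of Theorem 1.1.

**Corollary 3.7.** *Under (C1)–(C4), the sequence generated by (DB) converges in norm to $P_C^fx_0$ and has the rate of metastability*
$$\Omega(\varepsilon,g)=\tilde g^{(K)}(0),\qquad K=\Big\lfloor\frac{4b\,(m\Theta_{o(b)}+\theta_{o(b)})}{\theta_{o(b)}^2\,\varepsilon^2}\Big\rfloor.$$

In $\ell^r$ with $r\ge2$, Theorem 3.6 allows $O(b/\varepsilon^r)$ fluctuations for fixed $m$, $r$ and $\tau$. This order is attained by two subspaces.

**Proposition 3.8.** *Let $r\ge2$, $f=\|\cdot\|_r^r/r$ and $\Psi(t)=t^r$. Fix a constant weight, which may be infinite if $r=2$. Let $b,\varepsilon>0$ satisfy $K:=\lfloor b/(3\varepsilon)^r\rfloor\ge1$. Then $(\mathbb R^{2K},\|\cdot\|_r)$ contains two subspaces with intersection $\{0\}$ and a point $x_0$ with $D_f(0,x_0)\le b$ for which (DS) has $K$ $\varepsilon$-fluctuations.*

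*Proof.* First consider the lines $\mathbb R(1,0)$ and $\mathbb R(1,\gamma)$ in the plane, where $\gamma>0$. Start at $w:=(3\varepsilon,0)$ and call the iterates $x_n^\gamma$. By Theorem 3.6, $x_n^\gamma\to0$ as $n\to\infty$.

The point $w$ is within $3\varepsilon\gamma$ of both lines. So Lemma 3.3(1) with $z=w$, together with (2) and (3), gives
$$D_f(w,x_n^\gamma)\le\sum_{k\in I_n}\langle w-y_k,q_k\rangle\le3\varepsilon\gamma\sum_{k\in I_n}\|q_k\|\le3\varepsilon\gamma S_n\le3\varepsilon\gamma\,nB,$$
where $B$ does not depend on $\gamma$. Thus $x_n^\gamma\to w$ as $\gamma\to0$, for each fixed $n$.

Starting from $n_0:=0$, we can therefore choose in turn $\gamma_t>0$ and $n_t>n_{t-1}$, for $t\in[1;K]$, with
$$\|x^{\gamma_t}_{n_{t-1}}-w\|_r<\varepsilon,\qquad\|x_{n_t}^{\gamma_t}\|_r<\varepsilon.$$
Take the product of these $K$ planar problems. Both $f$ and $\Psi(\|\cdot\|_r)$ are sums over the coordinates, so the iteration splits into the planar ones. The $t$-th factor gives $\|x_{n_t}-x_{n_{t-1}}\|_r>\varepsilon$. Finally, $D_f(0,x_0)=(1-1/r)K(3\varepsilon)^r\le b$. $\square$

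### 3.4. Rates of convergence under regularity

Following [17, 21], we call $\mu:(0,\infty)\to(0,\infty)$ a *modulus of regularity on $L$* if, for all $\eta>0$ and $x\in L$,
$$\max_i\operatorname{dist}(x,C_i)\le\mu(\eta)\quad\Longrightarrow\quad\operatorname{dist}(x,C)\le\eta.$$

**Theorem 3.9.** *Assume (S) or (E). Let $C\cap U\ne\emptyset$, and let $\mu$ be a modulus of regularity on $L$. Put $\bar x:=P_C^fx_0$ and take $M>0$ with $M\ge\|\nabla f(\bar x)-\nabla f(x_0)\|$. For $\varepsilon>0$ and $B$ as in (3), define*
$$\delta:=\frac{\theta\Psi(\varepsilon)}2,\qquad R:=\max\Big\{B,\frac b{\mu(\delta/M)}\Big\},\qquad\alpha:=\frac\delta R\Big(\frac\delta b\Big)^{2\Lambda}.$$
*Then*
$$\|x_n-\bar x\|\le\varepsilon\qquad\text{for all }n\ge m+\frac{b}{2\theta\,\Psi(\alpha/(2m))}.$$

*Proof.* For $x\in X$ and $z\in C$, convexity and Proposition 2.1(3) give
$$F(x)\ge h^*+\langle x-\bar x,\nabla F(\bar x)\rangle\ge h^*+\langle x-z,\nabla F(\bar x)\rangle.$$
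Hence $h^*-F(x)\le M\operatorname{dist}(x,C)$. It follows that
$$h^*-F(x_l)\le\delta+RA_l\qquad(l\ge m).$$
Indeed, if $A_l\le\mu(\delta/M)$, the left side is at most $\delta$. Otherwise $RA_l\ge b\ge h^*$.

Put $G_s:=h^*-h_{sm}-\delta$ and $T_s:=R+S_{sm}$. Combining the last display with Lemma 3.3(4) gives
$$G_s\le A_{sm}T_s\qquad(s\ge1).\tag{5}$$

Let $n$ be as in the statement, put $N:=\lfloor n/m\rfloor$, and suppose that $G_N\ge\delta$. Then $\delta\le G_s\le b$ for all $s\le N$. For $s\in[1;N]$, the ratio $t:=T_s/T_{s-1}$ lies in $[1,2]$, because $\sigma_s\le B\le R$. By (W) and (5),
$$G_{s-1}-G_s\ge\frac{A_{sm}(T_s-T_{s-1})}\Lambda\ge\frac{G_s}\Lambda\Big(1-\frac1t\Big)\ge G_s\frac{t-1}{2\Lambda}.$$
Bernoulli's inequality gives $(G_{s-1}/G_s)^{2\Lambda}\ge t$. Thus $G_s^{2\Lambda}T_s$ is nonincreasing on $[0;N]$, and so it is at most $b^{2\Lambda}R$. By (5) again,
$$A_{sm}\ge\frac{G_s^{2\Lambda+1}}{b^{2\Lambda}R}\ge\alpha\qquad(s\in[1;N]).$$
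Summing (3) over these sweeps and using $Nm>n-m$, we reach the contradiction
$$b\ge h_{Nm}\ge2Nm\theta\,\Psi(\alpha/(2m))>b.$$
Therefore $h^*-h_n\le G_N+\delta<\theta\Psi(\varepsilon)$, and Theorem 3.6(3) completes the proof. $\square$

For $\Psi(t)=t^r$ and $\mu(\eta)=c\eta^\nu$ with $c>0$ and $\nu\ge1$, the rate is
$$O\big(\varepsilon^{-r^2(1+\nu+2\Lambda)}\big)\qquad(\varepsilon\to0).$$
Borwein, Li and Yao [7, Theorem 3.6] proved that intersecting sets in $\mathbb R^d$, each given by finitely many convex polynomial inequalities, have a modulus of this form on every bounded set. For such sets, (DB) therefore has a polynomial rate under (C1)–(C4), whereas the rate in [21, Theorem 3.12] is exponential in a power of $1/\varepsilon$. We do not claim that our exponent is optimal.

### 3.5. The case of general reflexive spaces

So far, $\Psi$ had to be matched to a modulus of convexity of $f$. We now fix $\Psi(t)=t^2$ and adapt the weight instead. All quantities in (W) are known at the end of a sweep, so the following rule can be applied during the iteration.

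**Adaptive rule.** Fix $\Lambda\ge2m$ and an initial weight in $(0,\infty]$. Use one weight $\tau$ throughout each sweep. Keep it after a good sweep, and replace it by $\min\{\tau/2,1\}$ after a bad one.

No step is ever repeated. Under (C1)–(C4), with infinite initial weight and $\Lambda\ge m\Theta_{o(b)}/\theta_{o(b)}$, Lemma 3.4 shows that every sweep is good. In that case the iteration is exactly (DB).

**Theorem 3.10.** *Let $X$ be reflexive, and let $f$ be a co-finite Legendre function such that $f$ is Fréchet differentiable on $U$ and $f^*$ is Fréchet differentiable on $X^*$. If $C\cap U\ne\emptyset$, then (DS) with the adaptive rule converges in norm to $\bar x:=P_C^fx_0$.*

*Proof.* We verify the hypotheses of Proposition 3.5. In a sweep with finite weight $\tau$ we have $c_k=2\tau\|u_k\|$, and so
$$c_k^2=2\tau\|u_k\|c_k\le2\tau b.$$
For $j\ge2$, the $j$-th bad sweep has weight at most $2^{2-j}$. Hence the sum of $\sigma_s$ over the bad sweeps is finite.

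Next, let sweep $s$ be bad and have finite weight $\tau$. Put $w:=\sum_{k\in I_{sm}}\|u_k\|$, so that $\sigma_s=2\tau w$. The failure of (W) and the Cauchy–Schwarz inequality give
$$A_{sm}\sigma_s>2\tau\Lambda\sum_{k\in I_{sm}}\|u_k\|^2\ge\frac{2\tau\Lambda w^2}m\ge2w\sigma_s.$$
Thus $w<A_{sm}/2$, and therefore
$$A_{sm}\le2\sum_{k\in I_{sm}}\|x_k-x_{k-1}\|.\tag{6}$$

Suppose that $(S_n)$ is bounded. Then $(\nabla f(x_n))$ converges in norm. The gradient of a Fréchet differentiable convex function is norm continuous, so $x_n=\nabla f^*(\nabla f(x_n))$ converges as well. In particular, $\|x_n-x_{n-1}\|\to0$. If there are infinitely many bad sweeps, (6) gives $\liminf_sA_{sm}=0$. Otherwise the weight is eventually a constant $\tau$. Then eventually $u_n=0$ or $\|u_n\|=c_n/(2\tau)$, and so $A_{sm}\to0$.

Hence Proposition 3.5 applies whether or not $(S_n)$ is bounded, and $h_n\to h^*$. By Lemma 3.3(3), $D_f(\bar x,x_n)\to0$.

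It remains to deduce norm convergence. For $z\in X$, the inequality $D_f(\bar x+z,x_n)\ge0$ can be rewritten as
$$\langle z,\nabla f(x_n)-\nabla f(\bar x)\rangle\le D_f(\bar x,x_n)+D_f(\bar x+z,\bar x).$$
Taking the supremum over $\|z\|\le t$ yields
$$\limsup_n\|\nabla f(x_n)-\nabla f(\bar x)\|\le\frac1t\sup_{\|z\|\le t}D_f(\bar x+z,\bar x).$$
The right side tends to $0$ with $t$, because $f$ is Fréchet differentiable at $\bar x$. So $\nabla f(x_n)\to\nabla f(\bar x)$, and the continuity of $\nabla f^*$ gives $x_n\to\bar x$. $\square$

**Remark 3.11.** Every reflexive space has an equivalent norm such that both it and its dual norm are Fréchet differentiable away from the origin; see [11, Chapter VII]. For such a norm, $f=\|\cdot\|^2/2$ satisfies the assumptions of Theorem 3.10. In $\mathbb R^d$, every co-finite Legendre function satisfies them.

## 4. Conclusions

The quadratic assumptions of [21] confine Dykstra's method with Bregman projections to spaces isomorphic to a Hilbert space. Our analysis uses the Lipschitz assumption only to control the increments of the corrections, and a slack variable gives the same control. With a constant weight, this yields strong convergence and a uniform bound on fluctuations for uniformly convex $f$. With an adaptive weight, it yields strong convergence in reflexive spaces when $f$ and $f^*$ are Fréchet differentiable and $C$ meets $U$. Under the original assumptions, the original method gains a much smaller rate of metastability and polynomial rates for Hölder regular sets.

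Two limitations remain. Outside setting (E), we do not assert that (DB) converges without the slack. Theorem 3.10 is qualitative, and we give no rate in that generality.
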